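\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{nota}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tN}{\widetilde N}
\newcommand{\hN}{\widehat N}
\newcommand{\htau}{\widehat\tau}
\newcommand{\est}{\widetilde\eta_n}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Berry--Esseen Theorem for the Runs Estimator\\ of the Upcrossings Index at a Random Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} In applications the runs estimator of the upcrossings index is computed at the order statistic $X_{n-k:n}$. Its asymptotic normality at this level was left open by Sebasti\~ao, Martins, Ferreira and Pereira. We prove it, together with a Berry--Esseen bound, under a mixing condition on the exceedance events and a third moment condition on cluster sizes. When the limiting variance is positive, the error is $O(k^{-1/4})$. It is $O(k^{-1/2})$, which is optimal, when observations close to the level belong to clusters of bounded mean size. The bound also applies when the limiting variance is zero, where the known limit is degenerate. For the max-autoregressive process this gives a normal limit at rate $\sqrt n$, which holds for intermediate $k$ if and only if $k/\sqrt n\to\infty$.

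\section{Introduction and preliminary results}

Let $\mathbf X=\{X_i\}_{i\in\mathbb Z}$ be a stationary sequence with continuous marginal distribution function $F$. An upcrossing of a level $u$ is an event $\{X_{i-1}\le u<X_i\}$. Following Ferreira \cite{fer}, $\mathbf X$ has upcrossings index $\eta$ if, for each $\nu>0$ and levels $u_n$ with $nP(X_1\le u_n<X_2)\to\nu$, the probability that $X_1,\dots,X_n$ has no upcrossing of $u_n$ tends to $e^{-\eta\nu}$. Under the local condition $\widetilde D^{(3)}$ of \cite{fer}, a cluster is asymptotically a single run of upcrossings two time units apart, and $1/\eta$ is the mean length of a run. The runs estimator $\widehat\eta_n(u)$ is the number of runs divided by the number of upcrossings.

Sebasti\~ao {\it et al.} \cite[Corollary 4.1]{smfp} considered deterministic levels $v_n$ with about $c_n\nu$ expected upcrossings, $c_n\to\infty$. Under $\widetilde D^{(3)}$, mixing and second moment conditions they obtained
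\begin{equation}\label{old}
\sqrt{c_n}\,(\widehat\eta_n(v_n)-\eta_n)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac\eta\nu(\eta^2\sigma^2-1)\Big).
\end{equation}
Here $\eta_n$ is the ratio of the expected counts and $\sigma^2$ is the limiting second moment of the run length. Their conditions imply $c_n=o(\sqrt n)$.

This result leaves three questions. The estimator used in practice is $\est=\widehat\eta_n(X_{n-k:n})$, and its asymptotic normality is posed as an open problem in \cite[Section 5]{smfp}. The accuracy of the normal approximation is unknown. Finally, the limit in (\ref{old}) is degenerate when the run length is asymptotically constant, as it is for $\eta=1$ and for the max-autoregressive example of \cite{smfp}.

Martins and Sebasti\~ao \cite{ms} introduced runs estimators for the conditions $\widetilde D^{(l)}$, $l\ge3$. They also proved the analogue of (\ref{old}) for a blocks estimator, and its consistency at an order statistic. For the extremal index, runs estimators at deterministic levels are treated by Weissman and Novak \cite{wn} and by Drees and Neblung \cite{dn}. The closest results at an order statistic are the central limit theorems of Cai \cite{cai}, for the extremal index, and of Cissokho and Kulik \cite{ck}, for cluster indices of regularly varying $\beta$-mixing sequences; see also Drees and Kne\v zevi\'c \cite{dk}. These theorems use the normalization $\sqrt k$. We know of no published Berry--Esseen bound for such estimators at a random level.

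Our main result, Theorem \ref{main}, addresses all three questions. It bounds the Kolmogorov distance between the standardized $\est$ and the normal law by
$$C\gamma/s .$$
Here $s$ is the order of the standard deviation of the centred count of runs, which may be $o(\sqrt k)$. The factor $\gamma$ is the mean size of the cluster around an observation close to the level. Neither regular variation nor $\widetilde D^{(3)}$ is assumed, and $k$ may be much larger than $\sqrt n$. We do assume third moments, and a different mixing condition, so (\ref{old}) under its own hypotheses is not a special case. As in (\ref{old}), the centring is at the value of the index at a finite level.

The usual treatment of a random level compares the standardized counts at that level and at a deterministic one. Their difference is typically of order $k^{-1/4}$, so bounding it does not give the optimal rate. We use instead an exact covariance identity, (\ref{ident}), and estimate its terms by Fourier analysis. The factorization of the characteristic function in Section 3 is in the spirit of Heinrich \cite{hei}, whose method has been applied to rare events, for instance in \cite{pc}. The induction that begins its proof is due to Dobrushin \cite{dob}; see also \cite{ss}. We shall use two classical inequalities.

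\begin{prop}[Ibragimov \cite{ibr}]\label{ibr}
Suppose that $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\mathcal A$ and $B\in\mathcal B$. If $Y$ and $Y'$ are bounded complex variables, measurable for the $\sigma$-fields $\mathcal A$ and $\mathcal B$ respectively, then $|E[YY']-E[Y]E[Y']|\le16\alpha\|Y\|_\infty\|Y'\|_\infty$.
\end{prop}

\begin{prop}[Esseen; see {\cite[XVI.3]{fel}}]\label{ess}
Let $F_1,F_2$ be distribution functions with characteristic functions $\varphi_1,\varphi_2$, and let $F_2'\le A$. For every $t_0>0$,
$$\sup_x|F_1(x)-F_2(x)|\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\varphi_1(t)-\varphi_2(t)|}{|t|}\,dt+\frac{24A}{\pi t_0}.$$
\end{prop}

Section 2 defines the estimator and states the conditions. Section 3 contains the Fourier estimates, and Section 4 the main theorem and its corollaries. Section 5 treats the two processes simulated in \cite{smfp} and shows that the rate is optimal. Section 6 concludes.

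\section{The runs estimator at a random level}

Let $k\to\infty$ and $2\le\kappa<r$ be integers depending on $n$. We label a level by its expected number $\tau$ of exceedances. Thus we put $U_i=n(1-F(X_i))$, $e_i=e_i(\tau)=\ind\{U_i<\tau\}$, and
$$\widetilde e_i=(1-e_{i-1})e_i\quad(i\ge2),\qquad \widehat e_i=\widetilde e_i\prod_{l=1}^{\kappa}(1-\widetilde e_{i-l})\quad(i\ge\kappa+2),$$
both being zero for smaller $i$. The sums of $e_i,\widetilde e_i,\widehat e_i$ over $1\le i\le n$ are denoted by $N(\tau),\tN(\tau),\hN(\tau)$. They count exceedances, upcrossings and runs. With $\htau=n(1-F(X_{n-k:n}))$ we have, almost surely,
$$\est=\hN(\htau)/\tN(\htau),\qquad \{\htau\ge\tau\}=\{N(\tau)\le k\},$$
where $0/0=0$. The estimator of \cite{smfp} is the case $\kappa=2$. Larger values allow longer gaps inside a cluster, as in \cite{ms}.

Let $j_\pm=k\pm[k^{3/4}]$ and $\cJ=\{j_-,\dots,j_+\}$, and let $J$ be the point of $\cJ$ nearest to $[\htau]$. Split $\{1,\dots,n\}$ into $m=[n/(2r)]$ consecutive blocks with lengths between $2r$ and $4r$. The counts in block $b$ are $N_b,\tN_b,\hN_b$, and they are zero for $b\notin\{1,\dots,m\}$. For families indexed by the blocks put
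$$Q(Y,Y')=\sum_{|b-b'|\le1}\Cov(Y_b,Y'_{b'}),\qquad Q(Y)=Q(Y,Y).$$
Inside $Q$, the symbol $N(j)$ stands for the family $(N_b(j))_b$. For $j\in\cJ$ define
$$\mu_j=E[\tN(j)],\qquad \eta(j)=\frac{E[\hN(j)]}{\mu_j},\qquad \xi_b(j)=\hN_b(j)-\eta(j)\tN_b(j),\qquad s_j^2=Q(\xi(j)).$$
Cluster sizes are measured by $R=\sum_{|i|\le12r}e_i(2k)$ and $R_b=\sum_{|b'-b|\le2}N_{b'}(2k)$.

Let $\mathcal F_p^q(j)$ be generated by $e_i(j)$ and $e_i(j+1)$, $p\le i\le q$, and put
$$\alpha=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_1^h(j),\ B\in\mathcal F_{h+r}^n(j),\ h\ge1,\ j\in\cJ\big\}.$$
This is the two-level form of the coefficient in condition $\Delta$ of Hsing {\it et al.} \cite{hhl}. The counts in a block depend only on that block and the $r$ preceding observations. So Proposition \ref{ibr} applies to the counts, at levels $j$ and $j+1$, on the two sides of any block.

In the following conditions $M$ is any constant, and $\epsilon_0$ is a small absolute constant fixed in the proof of Lemma \ref{fact}.
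\begin{enumerate}
\item[\bf(A1)] $rk/n\le\epsilon_0$ and $\alpha\le m^{-3}$.
\item[\bf(A2)] $E[R^2\mid U_0<2k]\le M$ and $\mu_k\ge k/M$.
\item[\bf(A3)] There is a sequence $s=s(n)\to\infty$ such that, for all $j\in\cJ$, all $b$ and all real $a,\omega$,
$$E[|\xi_b(j)|R_b^2]\le Ms^2/m,\qquad Q(a\xi(j)+\omega N(j))\ge(a^2s^2+\omega^2k)/M.$$
\end{enumerate}
The factor $\gamma$ in our bounds is
$$\gamma=\sum_{j\in\cJ}\pi_j\gamma_j,\qquad\text{where}\quad\gamma_j=E[R\mid j\le U_0<j+1]\ge1,\quad\pi_j=\frac{\sqrt k}{k+(j-k)^2}.$$

\begin{nota}
For strong mixing coefficients of order $h^{-\lambda}$, (A1) holds with a suitable $r\asymp n^{3/(\lambda+3)}$ whenever $k=o(n^{\lambda/(\lambda+3)})$. For geometric mixing it allows every $k=o(n/\log n)$. The first part of (A2) is a third moment condition on cluster sizes. Proposition \ref{auto} shows that (A3) is automatic when $rk/n\to0$ and the limiting variance is positive.
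\end{nota}

From now on (A1) and (A2) are in force and $n$ is large; in particular $k\le m$. The positive constants $C,c$, and those implied by $O$ and $\asymp$, do not depend on $n$, on the block, on the level, or on the variables $x,y,t$ used below.

Put $\Delta_b(j)=N_b(j+1)-N_b(j)$. Summing over the positions in a block gives
\begin{equation}\label{mom}
E[R_b^3]\le Ck/m,\qquad E[\Delta_b(j)]\le C/m,\qquad E[\Delta_b(j)R_b]\le C\gamma_j/m.
\end{equation}
By Jensen's inequality $\sum_{\cJ}\gamma_j^2\le2kM$. Moreover $\sum\pi_j\asymp1$ and $\sum\pi_j^2\le Ck^{-1/2}$. Hence
\begin{equation}\label{gam}
\sum_{j\in\cJ}\gamma_j\le Ck^{7/8},\qquad c\le\gamma\le Ck^{1/4}.
\end{equation}
Changing one $e_i$ changes at most two of the $\widetilde e_l$. Changing one $\widetilde e_i$ can affect $\widehat e_l$ only at $l=i$ and at the next upcrossing. Therefore
\begin{equation}\label{lip}
|\tN(\tau)-\tN(\tau')|+|\hN(\tau)-\hN(\tau')|\le6|N(\tau)-N(\tau')|.
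\end{equation}
The same holds in block $b$, with $N_{b-1}+N_b$ on the right. It follows that $|\mu_{j+1}-\mu_j|\le6$, $\mu_j\asymp k$, $|\eta(j+1)-\eta(j)|\le C/k$, and
\begin{equation}\label{inc}
|\xi_b(j+1)-\xi_b(j)|+|\tN_b(j+1)-\tN_b(j)|\le C\big(\Delta_{b-1}(j)+\Delta_b(j)+R_b/k\big).
\end{equation}
Since $|\xi_b(j)|\le N_b(j)$, (\ref{mom}) and (\ref{inc}) give
\begin{equation}\label{slip}
|s_j^2|\le Ck,\qquad|s_{j+1}^2-s_j^2|\le C\gamma_j.
\end{equation}
Under (A3) we also have $s_j\asymp s$, and so $s^2\le Ck$.

\begin{prop}\label{auto}
Condition (A3) holds, for a suitable $M$, in each of the following cases.
\begin{enumerate}
\item[\bf i)] $rk/n\to0$, $\liminf s_k^2/k>0$ and $s=\sqrt k$.
\item[\bf ii)] $s\to\infty$, $s^2=o(k)$, $\min_{\cJ}s_j^2\ge cs^2$, and the first inequality in (A3) holds.
\end{enumerate}
\end{prop}

\begin{proof}
i) The first inequality follows from (\ref{mom}). By (\ref{gam}) and (\ref{slip}), $s_j^2=s_k^2+o(k)$ uniformly in $j\in\cJ$. Let $a^2+\omega^2=1$ and $Y_b=a\xi_b(j)+\omega N_b(j)$.

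Call a maximal interval of blocks with $N_b(j)>0$ a string, and call it short if it has at most two blocks. If $b$ lies in a longer string, then two blocks at distance two among $b-2,\dots,b+2$ contain exceedances. By (A1) this has probability $O(k^2/m^2)$. H\"older's inequality gives
\begin{equation}\label{long}
\sum_bE[R_b^2\,\ind\{b\text{ lies in a longer string}\}]\le Ck(k/m)^{1/3}=o(k).
\end{equation}
The products of means in $Q(Y)$ add up to $O(k^2/m)=o(k)$. Hence
\begin{equation}\label{str}
Q(Y)=E\Big[\sum_{I\text{ short}}\Big(\sum_{b\in I}Y_b\Big)^2\Big]+o(k).
\end{equation}
The expected number of strings is at most $j$, and $E[\sum_{I\text{ short}}\sum_{b\in I}Y_b]=\omega j+o(k)$. By the Cauchy--Schwarz inequality, $Q(Y)\ge\omega^2k-o(k)$. We also have $Q(Y)\ge a^2s_j^2-C|\omega|k$. The second bound for small $|\omega|$, and the first otherwise, give $Q(Y)\ge ck$.

ii) Since $E[N_b(j)]\le8\epsilon_0$, we have $Q(N(j))\ge(1-24\epsilon_0)j$. The cross term is $Q(\xi(j),N(j))=O(s^2)=o(s\sqrt k)$.
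\end{proof}

Assume now (A3) as well. To deal with the denominator of $\est$ we introduce a real parameter $y$ with $|y|\le s^{3/2}/k$. Put $K=[\sqrt k]$ and
$$\xi^y_b(j)=\xi_b(j)-y\tN_b(j),\qquad \xi'_b(j)=(-2K)\vee(\xi_b^y(j)\wedge2K),\qquad N'_b(j)=N_b(j)\wedge K,$$
$$S(j)=\sum_b\xi'_b(j),\qquad N'(j)=\sum_bN'_b(j),\qquad v_j^2=Q(\xi'(j)),\qquad H_j=\ind\{N'(j)\le k\}.$$
The $H_j$ are nonincreasing in $j$. Let $J'$ be the largest $j\in\cJ$ with $H_j=1$, or $j_-$ if there is none. Define the events
$$\Omega_0=\{\max_bN_b(2k)\le K\},\qquad\Omega_1=\{H_{j_-}=1,\ H_{j_+}=0\}.$$
As $|\xi_b^y(j)|\le2N_b(j)$, the truncation has no effect on $\Omega_0$, and there $J'=J$.

\begin{lema}\label{trunc}
Uniformly in $y$ and $j\in\cJ$:
\begin{enumerate}
\item[\bf i)] $E[|\xi_b'(j)|R_b^2]\le Cs^2/m$, \ $E[S(j)]=-y\mu_j+O(1)$ \ and \ $E[N'(j)]=j+O(1)$;
\item[\bf ii)] $v_j^2=s_j^2+O(s+|y|k)$ \ and \ $Q(a\xi'(j)+\omega N'(j))\ge c(a^2s^2+\omega^2k)$;
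\item[\bf iii)] $P(H_j\ne\ind\{j\le k\})\le C\sqrt k\,\pi_j$, \ $P(\Omega_0^c)+P(\Omega_1^c)\le Ck^{-1/2}$ \ and \ $E|J-k|\le C\sqrt k$.
\end{enumerate}
\end{lema}

\begin{proof}
By (A3) and (\ref{mom}), $E[|\xi_b^y|R_b^2]\le Cs^2/m$. For $l=1,2$,
$$|\xi_b^y-\xi'_b|\le|\xi_b^y|(R_b/K)^l,\qquad N_b-N'_b\le R_b(R_b/K)^l.$$
Taking $l=2$ gives i). Taking $l=1$ shows that truncation changes $Q(\xi^y)$ and $Q(\xi^y,N)$ by $O(s^2/K)=O(s)$, and $Q(N)$ by $O(\sqrt k)$. Passing from $\xi$ to $\xi^y$ changes the first two by $O(|y|k)=O(s^{3/2})$. This proves ii).

Proposition \ref{ibr} gives $\Var N'(j)\le Ck+Cm^2K^2\alpha\le Ck$. Chebyshev's inequality yields the first bound in iii), and hence the bound on $P(\Omega_1^c)$. The bound on $P(\Omega_0^c)$ follows from (\ref{mom}). Finally, $|J'-k|\le\sum_j\ind\{H_j\neq\ind\{j\le k\}\}$ and $|J-k|\le k^{3/4}$.
\end{proof}

\section{Characteristic functions of the block sums}

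Fix $j\in\cJ$ and put
$$V_{1,b}=\xi'_b(j),\quad V_{2,b}=N'_b(j),\quad V_{3,b}=\xi'_b(j+1)-\xi'_b(j),\quad V_{4,b}=N'_b(j+1)-N'_b(j),$$
with $V_{3,b}=V_{4,b}=0$ if $j=j_+$. Each is bounded in modulus by $4\overline N_b$, where $\overline N_b=V_{2,b}+V_{4,b}\le K$. On the convex set
$$\Theta=\{z\in\mathbb C^4:\ z_1,z_3\in\mathbb R,\ |\im z_2|\le k^{-1/2},\ |\im z_4|\le k^{-1/2}\}$$
let $w_b(z)=\exp(\ii\sum_lz_lV_{l,b})$, so that $|w_b|\le3$. We write $\partial_l=\partial/\partial z_l$, and abbreviate the point $(a,\omega,0,0)$ to $(a,\omega)$.

The next lemma provides an approximate logarithm of the characteristic function at all frequencies.

\begin{lema}\label{fact}
There is a smooth function $\Lambda$ on $\Theta$, holomorphic and $2\pi$-periodic in $z_2$ and $z_4$, such that $e^\Lambda$ is a polynomial in $e^{\ii z_2}$ and $e^{\ii z_4}$, and the following hold.
\begin{enumerate}
\item[\bf i)] All partial derivatives of $\Lambda$ of orders one to three are $O(k)$, and those involving $\partial_1$ or $\partial_3$ are $O(s^2)$. Moreover $\partial_3\Lambda$ and $\partial_4\Lambda$ are $O(1)$, and their first derivatives are $O(\gamma_j)$.
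\item[\bf ii)] $\Lambda(0)=0$, $\partial_l\Lambda(0)=\ii\sum_bE[V_{l,b}]$ and, for real $a,\omega$,
$$\Lambda(a,\omega)=\ii E[aS(j)+\omega N'(j)]-\tfrac12Q(a\xi'(j)+\omega N'(j))+O\big((|a|+|\omega|)(a^2s^2+\omega^2k)\big).$$
\item[\bf iii)] For real $z$, $\ |E[\prod_bw_b(z)]-e^{\Lambda(z)}|\le Cm^{-1.9}$.
\item[\bf iv)] On $\mathbb R^4$ the function $\psi=1-\re\Lambda$ is even and at least $1/2$, and
$$|\Lambda(z+z')-\Lambda(z)-\Lambda(z')|\le5(\psi(z)+\psi(z')).$$
\end{enumerate}
\end{lema}

\begin{proof}
Let $\delta=10^{-3}$ and $L=[(\log m)/100]$. Choose $\epsilon_0$ so that $q=8\epsilon_0\le e^{-600}$; we make no attempt to optimize it. Then $q^{(L+1)/2}\le m^{-3}$ and $L^4(4/\delta)^L\le Cm^{0.1}$.

\smallskip
{\it Construction.} Let $\rho=(\rho_I)$ be a complex vector indexed by the intervals $I\subset\{1,\dots,m\}$ with $1\le|I|\le L$. Set $\rho_I=0$ for longer intervals, and $\|\rho\|=\max_I|\rho_I|\delta^{-|I|}$. For $B\subset\{1,\dots,m\}$ let
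$$\Xi_B=\sum_{A\subset B}\ \prod_{I\text{ maximal interval of }A}\rho_I.$$
If $b\in B$, and $I^+$ denotes $I$ together with its two neighbours, then
\begin{equation}\label{rec}
\Xi_B=\Xi_{B\setminus\{b\}}+\sum_{I:\ b\in I\subset B}\rho_I\,\Xi_{B\setminus I^+}.
\end{equation}
We claim that $\Xi_B\ne0$ and $|\Xi_B/\Xi_{B\setminus\{b\}}-1|\le5\delta$ when $\|\rho\|<1$. Indeed, by induction on $|B|$ we have $|\Xi_{B\setminus I^+}/\Xi_{B\setminus\{b\}}|\le2^{|I|+1}$, and $\sum_\ell\ell\delta^\ell2^{\ell+1}\le5\delta$.

Thus $\Xi_B$ has a holomorphic logarithm $\Lambda_B$ on the polydisc $\|\rho\|<1$, vanishing at $0$. Deleting a point of $B$ changes it by at most $6\delta$. Also $\Lambda_B$ is additive over sets at distance at least two. For adjacent intervals $I,I'$, deleting the last point of the first one gives
\begin{equation}\label{add}
|\Lambda_{I\cup I'}-\Lambda_I-\Lambda_{I'}|\le12\delta.
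\end{equation}
Since $|\Lambda_{[1,m]}|\le m$, Cauchy's estimates show that its first three derivatives, as multilinear forms, have norm at most $Cm$ on $\|\rho\|\le1/2$.

Now put $f_b=w_b-1$ and $\rho_I(z)=E[\prod_{b\in I}f_b]$ for $|I|\le L$. We have $|f_b|\le4$, and $f_b=0$ outside the event $O_b=\{\overline N_b>0\}$, whose probability is at most $q$. Keeping every other block of $I$ gives
\begin{equation}\label{occ}
P\Big(\bigcap_{b\in I}O_b\Big)\le q^{|I|/2}+|I|\alpha.
\end{equation}
Hence $\|\rho(z)\|\le1/2$ on $\Theta$. We define $\Lambda(z)=\Lambda_{[1,m]}(\rho(z))$. The assertions preceding i) hold because $V_{2,b}$ and $V_{4,b}$ are bounded nonnegative integers.

\smallskip
{\it Proof of i).} Let $p\le3$ and $|I|=\ell$. The derivative $\partial_{l_1}\cdots\partial_{l_p}\rho_I$ is a sum of at most $\ell^3$ terms. Each is bounded by $4^\ell E[Y\prod_{b\in I}\ind_{O_b}]$, where $Y=|V_{l_1,b_1}\cdots V_{l_p,b_p}|$ for some $b_1,\dots,b_p\in I$.

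We can choose at least $(\ell-9)/2$ blocks of $I$ at distance at least two from each other and from $b_1,\dots,b_p$. Keep only their indicators, and use Proposition \ref{ibr} to factorize the expectation at every gap. Then use it again to recombine the factors of $Y$. This gives
$$E\Big[Y\prod_{b\in I}\ind_{O_b}\Big]\le q^{(\ell-9)/2}E[Y]+C\ell K^3\alpha.$$
Since $K^3\alpha\le m^{-3/2}$, it follows that
\begin{equation}\label{drho}
\|\partial_{l_1}\cdots\partial_{l_p}\rho\|\le C\max_{b_1,\dots,b_p}E|V_{l_1,b_1}\cdots V_{l_p,b_p}|+C/m.
\end{equation}
For all $b,b'$ we have $E[\overline N_b\overline N_{b'}^2]\le Ck/m$ and
\begin{gather*}
E[|V_{l,b}|\overline N_{b'}^2]\le Cs^2/m\quad(l=1,3),\\
E|V_{l,b}|\le C/m,\qquad E[|V_{l,b}|\overline N_{b'}]\le C\gamma_j/m\quad(l=3,4).
\end{gather*}
For $|b-b'|\le1$ these bounds follow from (\ref{mom}), (\ref{inc}) and Lemma \ref{trunc} i). For other pairs they then follow from Proposition \ref{ibr}, because $E[\overline N_{b'}^2]\le C$.

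So the left side of (\ref{drho}) satisfies the bounds claimed in i), divided by $m$. In particular it is always $O(1)$. By the chain rule, a derivative of $\Lambda$ is a sum of boundedly many terms, each at most $Cm$ times a product of such norms. Use the sharper bound for the factor containing the distinguished derivative, and $O(1)$ for the others. This proves i).

\smallskip
{\it Proof of ii).} As $z\to0$ we have $\rho_I(z)=O(|z|^{|I|})$. Up to terms of third order, $\Lambda$ is therefore equal to
$$\sum_b\big(\rho_{\{b\}}-\tfrac12\rho_{\{b\}}^2\big)+\sum_b\big(\rho_{\{b,b+1\}}-\rho_{\{b\}}\rho_{\{b+1\}}\big).$$
This gives the derivatives of orders one and two at the origin. The Taylor remainder is bounded by i).

\smallskip
{\it Proof of iii).} Let $z$ be real. For an interval $I$ put $\varphi_I=E[\prod_{b\in I}w_b]$, with $\varphi_\emptyset=1$. In $\prod_{b'=b_0}^bw_{b'}$ substitute $w_{b'}=1+f_{b'}$ successively from the right. Stop when a $1$ is chosen, or when $L+1$ factors $f_{b'}$ have been chosen. A chosen $1$ creates a gap, at which Proposition \ref{ibr} applies. Using (\ref{occ}) for the last term, we get
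$$\varphi_{[b_0,b]}=\varphi_{[b_0,b-1]}+\sum_{\ell=1}^{b-b_0+1}\rho_{[b-\ell+1,b]}\,\varphi_{[b_0,b-\ell-1]}+\varepsilon_b,\qquad|\varepsilon_b|\le CL2^Lm^{-3}\le Cm^{-2.9}.$$
By (\ref{rec}), $\Xi_{[b_0,b]}$ satisfies the same recursion without $\varepsilon_b$. Solving the linear recursion for the difference gives
$$\varphi_{[b_0,b]}-\Xi_{[b_0,b]}=\sum_{b'=b_0}^b\varepsilon_{b'}\,\Xi_{[b'+2,b]}.$$
Since $|\varphi_I|\le1$, induction on the length shows that, for every interval $I$,
\begin{equation}\label{appr}
|\Xi_I|\le2,\qquad|\varphi_I-\Xi_I|\le Cm^{-1.9}.
\end{equation}

\smallskip
{\it Proof of iv).} Evenness follows by conjugation, and $\psi\ge1/2$ follows from iii). For an interval $I$ put
$$D_I=\Lambda_I(z+z')-\Lambda_I(z)-\Lambda_I(z'),\qquad\Psi_I=-\re\Lambda_I(z)-\re\Lambda_I(z').$$
Cut $[1,m]$ from left to right, closing an interval as soon as $|D_I|\ge1/2$. This produces $p\ge0$ intervals with $1/2\le|D_I|\le1/2+18\delta$, and a last one, possibly empty, with $|D_I|<1/2$. By (\ref{add}), $|D_{[1,m]}|\le p+1$.

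The Cauchy--Schwarz inequality gives
$$|\varphi_I(z+z')-\varphi_I(z)\varphi_I(z')|\le\sqrt{(1-|\varphi_I(z)|^2)(1-|\varphi_I(z')|^2)}\le1-|\varphi_I(z)\varphi_I(z')|.$$
By (\ref{appr}), $e^{-\Psi_I}|e^{D_I}-1|\le1-e^{-\Psi_I}+o(1)$ uniformly. On the first $p$ intervals $|e^{D_I}-1|\ge1+2|D_I|-e^{|D_I|}\ge1/3$. There $e^{-\Psi_I}\le3/4+o(1)$, so $\Psi_I\ge1/4$. On the last interval $\Psi_I\ge-o(1)$. By (\ref{add}),
$$\Psi_{[1,m]}\ge p(1/4-24\delta)-o(1)\ge(p-1)/5.$$
Hence $|D_{[1,m]}|\le5\Psi_{[1,m]}+2\le5(\psi(z)+\psi(z'))$.
\end{proof}

Part iv) allows us to integrate over a whole period without any aperiodicity assumption on cluster sizes. Let $\Gamma_j$ be the segment $[-\pi,\pi]+\ii h$, where $h=k^{-1/2}$ if $j\ge k$ and $h=-k^{-1/2}$ otherwise.

\begin{lema}\label{decay}
For real $a$ with $|a|\le c$,
$$\int_{\Gamma_j}\big|e^{\Lambda(a,\omega)-\ii k\omega}\big|\,|d\omega|\le C\pi_j\,e^{-ca^2s^2}.$$
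\end{lema}

\begin{proof}
Let $\omega$ be real. By Lemma \ref{fact} ii) and Lemma \ref{trunc} ii), there is $c_1>0$ such that
\begin{equation}\label{loc}
\psi(a,\omega)\ge c(a^2s^2+\omega^2k)\qquad\text{for }|a|,|\omega|\le c_1.
\end{equation}
Lemma \ref{fact} iv) gives $\psi(z+z')\le6(\psi(z)+\psi(z'))$. We use this in two ways.

By the pigeonhole principle, there is an integer $1\le d\le2\pi/c_1+1$ such that $d\omega$ is within $c_1$ of $2\pi\mathbb Z$. For small $|a|$, periodicity and (\ref{loc}) give
\begin{equation}\label{d1}
\psi(a,\omega)\ge c\,\psi(da,d\omega)\ge ca^2s^2.
\end{equation}
Next, on an interval of length $c_1$ let $\omega_0$ minimize $\psi(a,\cdot)$. On this interval $ck(\omega-\omega_0)^2\le\psi(0,\omega-\omega_0)\le12\psi(a,\omega)$. Hence
\begin{equation}\label{d2}
\int_{-\pi}^\pi e^{-\psi(a,\omega)/4}\,d\omega\le Ck^{-1/2}.
\end{equation}

Write $\psi=\psi(a,\omega)$ and $u=\sqrt{\psi/k}$. By Lemma \ref{fact} i) and ii), $\psi(0,u)\le1+Cku^2\le C\psi$ and
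$$\Lambda(a,\omega+u)-\Lambda(a,\omega)-\Lambda(0,u)=u\big(\partial_2\Lambda(a,\omega)-\partial_2\Lambda(0)\big)+O(ku^2).$$
Lemma \ref{fact} iv) now gives $|\partial_2\Lambda(a,\omega)-\partial_2\Lambda(0)|\le C\sqrt{k\psi}$. As $\partial_2\Lambda(0)=\ii j+O(1)$, Taylor's formula yields
$$\re\big(\Lambda(a,\omega+\ii h)-\ii k(\omega+\ii h)\big)\le-\psi-h(j-k)+C\sqrt\psi+C\le-\frac\psi2-\frac{|j-k|}{\sqrt k}+C.$$
The result follows from (\ref{d1}), (\ref{d2}) and $k^{-1/2}e^{-|j-k|/\sqrt k}\le C\pi_j$.
\end{proof}

\section{Asymptotic normality}

We begin with a linear combination of the two counts at the random level. The standard normal distribution function is denoted by $\Phi$.

\begin{teo}\label{lin}
Suppose that (A1)--(A3) hold and that $|y|\le s^{3/2}/k$. Let $d_j$, $j\in\cJ$, be positive numbers with $d_j\asymp s$ and $|d_{j+1}-d_j|\le C\gamma_j/s$. Put
$$T=\frac{\hN(\htau)-(\eta(J)+y)\tN(\htau)+y\mu_J}{d_J}.$$
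Then $\sup_x|P(T\le x)-E[\Phi(xd_J/v_J)]|\le C\gamma/s$.
\end{teo}

\begin{proof}
Define
$$W_j=\frac{S(j)-E[S(j)]}{d_j},\qquad W^\pm=W_{J'}\pm\frac{12(k-N'(J'))}{d_{J'}}\ind_{\Omega_1}.$$
On $\Omega_0\cap\Omega_1$ we have $J'=J=[\htau]$ and $0\le N(\htau)-N(J)\le k-N'(J')$. By (\ref{lip}) and Lemma \ref{trunc} i), on this event $W^--C/s\le T\le W^++C/s$. Since $d_j\asymp v_j$, the distribution function $E[\Phi(xd_{J'}/v_{J'})]$ has a bounded density. By Lemma \ref{trunc} iii), it suffices to prove that
\begin{equation}\label{goal}
\sup_x\big|P(W^\pm\le x)-E[\Phi(xd_{J'}/v_{J'})]\big|\le C\gamma/s.
\end{equation}
Let $|t|\le cs$ with $c$ small. Put $a_j=t/d_j$, $\chi_j=E[e^{\ii tW_j}]$ and $\varepsilon=m^{-1.9}\log k$.

\smallskip
{\it Step 1: deterministic levels.} Lemma \ref{fact} ii) and iii), with $\omega=0$, give
\begin{equation}\label{s1}
\big|\chi_j-e^{-t^2v_j^2/(2d_j^2)}\big|\le Cs^{-1}|t|^3e^{-ct^2}+C\varepsilon.
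\end{equation}

\smallskip
{\it Step 2: the level $J'$.} For any $g_{j_-},\dots,g_{j_+}$ we have $g_{J'}=g_{j_-}+\sum_{j<j_+}H_{j+1}(g_{j+1}-g_j)$. Apply this to $g_j=e^{\ii tW_j}-\chi_j$ and take expectations. We obtain the identity
\begin{equation}\label{ident}
E[e^{\ii tW_{J'}}]-E[\chi_{J'}]=\sum_{j=j_-}^{j_+-1}\Cov\big(H_{j+1},\,e^{\ii tW_{j+1}}-e^{\ii tW_j}\big),
\end{equation}
where covariances are taken without conjugation.

The kernel
$$\mathcal D(\omega)=\sum_{p=0}^ke^{-\ii p\omega}=\frac{e^{-\ii k\omega}-e^{\ii\omega}}{1-e^{\ii\omega}}$$
satisfies $H_j=(2\pi)^{-1}\int_{-\pi}^\pi e^{\ii\omega N'(j)}\mathcal D(\omega)\,d\omega$ and $\int_{-\pi}^\pi|\mathcal D|\le C\log k$. Suppose that $\mathcal P(\omega)$ is a polynomial in $e^{\ii\omega}$ which vanishes at $\omega=0$. Then $\mathcal P(\omega)/(1-e^{\ii\omega})$ is also a polynomial in $e^{\ii\omega}$, so its product with $e^{\ii\omega}$ integrates to zero. Shifting the contour, we get
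\begin{equation}\label{cont}
\int_{-\pi}^\pi\mathcal P(\omega)\mathcal D(\omega)\,d\omega=\int_{\Gamma_j}\frac{e^{-\ii k\omega}\,\mathcal P(\omega)}{1-e^{\ii\omega}}\,d\omega.
\end{equation}

Fix $j<j_+$ and the corresponding $\Lambda$. For $0\le\lambda\le1$ put
$$z=z(\lambda,\omega)=\big(a_j+\lambda(a_{j+1}-a_j),\ \omega,\ \lambda a_{j+1},\ \omega\big),$$
$$G(\lambda,\omega)=\Lambda(z)-z_1\partial_1\Lambda(0)-z_3\partial_3\Lambda(0),\qquad G^*(\lambda,\omega)=G(\lambda,0)+\Lambda(0,\omega,0,\omega).$$
By Lemma \ref{fact} iii), for real $\omega$ and $\lambda\in\{0,1\}$,
$$\Cov\big(e^{\ii\omega N'(j+1)},e^{\ii tW_{j+\lambda}}\big)=e^{G(\lambda,\omega)}-e^{G^*(\lambda,\omega)}+O(m^{-1.9}).$$
So, up to $O(\varepsilon)$, the $j$th term of (\ref{ident}) is $(2\pi)^{-1}$ times the integral (\ref{cont}) for the polynomial
$$\mathcal P(\omega)=\big[e^{G}-e^{G^*}\big]_{\lambda=0}^{\lambda=1}=\int_0^1\Big\{(\partial_\lambda G-\partial_\lambda G^*)e^{G}+\partial_\lambda G^*\,(e^{G}-e^{G^*})\Big\}\,d\lambda.$$

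We have $\partial_\lambda G=g(z)-g(0)$, where $g=(a_{j+1}-a_j)\partial_1\Lambda+a_{j+1}\partial_3\Lambda$. Since $|a_{j+1}-a_j|\le C|t|\gamma_j/s^3$, Lemma \ref{fact} i) shows that all first derivatives of $g$ are $O(|t|\gamma_j/s)$. Also $G-G^*$ is the mixed second difference of $\Lambda$ at the origin in the directions $(z_1,0,z_3,0)$ and $(0,\omega,0,\omega)$. Thus, for $\omega\in\Gamma_j$,
$$|\partial_\lambda G-\partial_\lambda G^*|\le\frac{C\gamma_j|t||\omega|}s,\qquad|\partial_\lambda G^*|\le\frac{C\gamma_jt^2}{s^2},\qquad|G-G^*|\le Cs|t||\omega|.$$
As $|e^G-e^{G^*}|\le|G-G^*|(|e^G|+|e^{G^*}|)$ and $|\omega|\le C|1-e^{\ii\omega}|$, we obtain
$$\Big|\frac{\mathcal P(\omega)}{1-e^{\ii\omega}}\Big|\le\frac{C\gamma_j(|t|+|t|^3)}s\int_0^1\big(|e^G|+|e^{G^*}|\big)\,d\lambda.$$
Now $\partial_3\Lambda$ and $\partial_4\Lambda$ are bounded, and $|z_1|s\asymp|t|$. Hence $|e^G|\le C|e^{\Lambda(z_1,\omega)}|$ and, by (\ref{loc}), $|e^{G^*}|\le Ce^{-ct^2}|e^{\Lambda(0,\omega)}|$. By Lemma \ref{decay}, the modulus of the $j$th term of (\ref{ident}) is at most
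\begin{equation}\label{s2}
C\pi_j\gamma_j\,s^{-1}|t|e^{-ct^2}+C\varepsilon.
\end{equation}

\smallskip
{\it Step 3: from $W_{J'}$ to $W^\pm$.} Put $A_j(u)=E[(H_j-H_{j+1})e^{\ii tW_j+\ii u(k-N'(j))}]$. Then
$$E[e^{\ii tW^\pm}]-E[e^{\ii tW_{J'}}]=\sum_{j=j_-}^{j_+-1}\big(A_j(\pm12a_j)-A_j(0)\big).$$
Express $H_j$ and $H_{j+1}$ through $\mathcal D$ and use Lemma \ref{fact} iii). Apply (\ref{cont}) to $e^{\Lambda(a_j,\omega-u,0,0)}-e^{\Lambda(a_j,\omega-u,0,\omega)}$, and replace $\omega$ by $\omega+u$, as periodicity allows. This gives
$$A_j(u)=\frac{e^{-\ii a_jE[S(j)]}}{2\pi}\int_{\Gamma_j}e^{-\ii k\omega}B(\omega,\omega+u)\,d\omega+O(\varepsilon),$$
where
$$B(\omega,\zeta)=\frac{e^{\Lambda(a_j,\omega,0,\zeta)}-e^{\Lambda(a_j,\omega,0,0)}}{e^{\ii\zeta}-1}=\frac\zeta{e^{\ii\zeta}-1}\int_0^1(\partial_4e^\Lambda)(a_j,\omega,0,\lambda\zeta)\,d\lambda.$$
For $|\re\zeta|\le4$ and $|\im\zeta|\le k^{-1/2}$, Lemma \ref{fact} i) gives $|\partial_\zeta B|\le C\gamma_j|e^{\Lambda(a_j,\omega)}|$. By Lemma \ref{decay}, $|A_j(\pm12a_j)-A_j(0)|$ is also bounded by (\ref{s2}).

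\smallskip
{\it Step 4: smoothing.} We have $|\cJ|\varepsilon\le C/k$. Summing (\ref{s2}) over $j$ and adding (\ref{s1}) gives
$$\Big|E[e^{\ii tW^\pm}]-E\big[e^{-t^2v_{J'}^2/(2d_{J'}^2)}\big]\Big|\le\frac{C\gamma}s|t|e^{-ct^2}+\frac Ck,\qquad|t|\le cs.$$
Since $|S(j)|\le2N'(j_+)$, we have $E|W^\pm|\le Ck$. So the left side is also at most $Ck|t|$, and we use this bound for $|t|\le k^{-2}$. Proposition \ref{ess} with $t_0=cs$ bounds the left side of (\ref{goal}) by $C\gamma/s+Ck^{-1}\log k\le C\gamma/s$.
\end{proof}

The main result follows. We write $\sigma_n=s_k/\mu_k$, so that $\sigma_n\asymp s/k$.

\begin{teo}\label{main}
If (A1)--(A3) hold then
\begin{equation}\label{m1}
\sup_x\bigg|P\bigg(\frac{\tN(\htau)\,(\est-\eta(J))}{s_J}\le x\bigg)-\Phi(x)\bigg|\le\frac{C\gamma}s
\end{equation}
and
\begin{equation}\label{m2}
\sup_x\bigg|P\bigg(\frac{\est-\eta(J)}{\sigma_n}\le x\bigg)-\Phi(x)\bigg|\le\frac{C\gamma}s+C\,E\Big|\frac{s_J}{s_k}-1\Big|.
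\end{equation}
\end{teo}

\begin{proof}
For $\lambda\asymp1$ we have
\begin{equation}\label{scale}
|\Phi(\lambda x)-\Phi(x)|\le C|\lambda-1|/(1+|x|).
\end{equation}
For (\ref{m1}), apply Theorem \ref{lin} with $y=0$ and $d_j=s_j$, which (\ref{slip}) permits. By Lemma \ref{trunc} ii), $s_j/v_j=1+O(1/s)$.

For (\ref{m2}) let $x_0=s^{3/2}/(k\sigma_n)\asymp\sqrt s$. For $|x|\le x_0$ take $y=x\sigma_n$ and $d_j=\sigma_n\mu_j$, so that $|d_{j+1}-d_j|\le Cs/k\le C/s$. Then
$$\{T\le x\}=\{\est\le\eta(J)+x\sigma_n\}\cup\{\tN(\htau)=0\}.$$
The choice $x=-x_0$ shows that $P(\tN(\htau)=0)\le\Phi(-c\sqrt s)+C\gamma/s\le C\gamma/s$. Moreover
$$\frac{d_j}{v_j}=\frac{\mu_j}{\mu_k}\,\frac{s_k}{s_j}\,\frac{s_j}{v_j}=1+O\Big(\frac{|j-k|}k+\Big|\frac{s_j}{s_k}-1\Big|+\frac{1+|x|}s\Big).$$
Theorem \ref{lin}, (\ref{scale}) and Lemma \ref{trunc} iii) give (\ref{m2}) for $|x|\le x_0$. Monotonicity extends it to all $x$, since $\Phi(-x_0)\le C/s$.
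\end{proof}

When the limiting variance is positive, both (A3) and the last term of (\ref{m2}) can be dropped.

\begin{coro}\label{nondeg}
Suppose that (A1) and (A2) hold, $rk/n\to0$ and $\liminf s_k^2/k>0$. Then
$$\sup_x\big|P(\est-\eta(J)\le x\sigma_n)-\Phi(x)\big|\le C\gamma k^{-1/2}\le Ck^{-1/4}.$$
If $\eta(J)$ is replaced by the upcrossings index $\eta$, the bound increases by at most $C\sqrt k\max_{j\in\cJ}|\eta(j)-\eta|$.
\end{coro}

\begin{proof}
By Proposition \ref{auto}, (A3) holds with $s=\sqrt k$. By (\ref{slip}) and Lemma \ref{trunc} iii),
$$E|s_J^2-s_k^2|\le C\sum_{j=j_-}^{j_+-1}\gamma_jP\big(H_{j+1}\ne\ind\{j+1\le k\}\big)+CkP(\Omega_0^c)\le C\gamma\sqrt k.$$
Now use (\ref{m2}), (\ref{gam}) and $\sigma_n\asymp k^{-1/2}$.
\end{proof}

The next corollary gives confidence intervals. It also shows that the variance in (\ref{old}), with $c_n=k$, is unchanged by the random level.

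\begin{coro}\label{stud}
Suppose that the conditions of Corollary \ref{nondeg} hold, that $\eta>0$, and that $\sqrt k\max_{\cJ}|\eta(j)-\eta|\to0$.
\begin{enumerate}
\item[\bf i)] Let $\widehat\xi_b=\hN_b(\htau)-\est\tN_b(\htau)$ and $\widehat s^{\,2}=\sum_{|b-b'|\le1}\widehat\xi_b\widehat\xi_{b'}$. Then
$$\tN(\htau)(\est-\eta)/\widehat s\xrightarrow{\ d\ }\mathcal N(0,1).$$
\item[\bf ii)] Let $\kappa=2$ and $\mu_k/k\to\nu$, and let the length of a run at level $k$ converge in distribution to $Z$. Assume $\widetilde D^{(3)}$ in the following form: at level $k$, the probability of an upcrossing at a given time, none two steps later, and another within $8r$ steps, is $o(k/n)$. Then
$$\sqrt k\,(\est-\eta)\xrightarrow{\ d\ }\mathcal N\Big(0,\frac\eta\nu(\eta^2E[Z^2]-1)\Big).$$
\end{enumerate}
\end{coro}

\begin{proof}
i) We have $\tN(\htau)\le k$ and $s_J^2=s_k^2+o(k)$. By (\ref{m1}), it is enough to show that $\widehat s^{\,2}=s_k^2+o_P(k)$. On $\Omega_0\cap\Omega_1$,
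$$|\widehat\xi_b-\xi_b(k)|\le C\sum_{j\in\cJ}(\Delta_{b-1}(j)+\Delta_b(j))+|\est-\eta(k)|R_b.$$
By (\ref{mom}), (\ref{gam}) and Corollary \ref{nondeg}, $\widehat s^{\,2}=\sum_{|b-b'|\le1}\xi'_b(k)\xi'_{b'}(k)+o_P(k)$, where $y=0$. This sum has mean $v_k^2+O(k^2/m)=s_k^2+o(k)$. Its variance is $O(Kk+m^2K^4\alpha)=o(k^2)$.

ii) Apply (\ref{str}) to $Y=\xi(k)$. Each run lies in a single string. The expected number of short strings which contain several runs, or touch an end of the sample, is $o(k)$. By (\ref{mom}) and H\"older's inequality they contribute $o(k)$ to $s_k^2$, $\mu_k$ and $E[\hN(k)]$. By (\ref{long}), so do the longer strings.

Each remaining string contains exactly one run. The expected number of these runs is $\eta\nu k(1+o(1))$. Their length distribution converges to that of $Z$ and, by (\ref{mom}), has bounded third moment. Hence $E[Z]=1/\eta$ and
$$s_k^2/k\to\eta\nu E[(1-\eta Z)^2]=\eta\nu(\eta^2E[Z^2]-1).$$
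Corollary \ref{nondeg} completes the proof.
\end{proof}

\begin{nota}
The proof of Theorem \ref{main} uses three properties of the counts: their locality, (\ref{lip}) with its block form, and $0\le\hN_b\le\tN_b\le N_b$. These remain true if $\widetilde e_i$ is replaced by $e_i$. So Theorem \ref{main} and Corollary \ref{nondeg} also hold for the runs estimator of the extremal index.
\end{nota}

\section{Some examples}

We take $\kappa=2$ and consider the two processes studied by simulation in \cite[Section 6]{smfp}.

\subsection{ARMAX process}

Let $X_i=\max\{Y_i,Y_{i-2},Y_{i-3}\}$, where the $Y_i$ are independent and uniform on $[0,1]$. Here $\eta=1/2$ (see \cite{fer}). Runs have limiting length two, so the variance in (\ref{old}) is zero. Call an index $l$ large at level $j$ if $Y_l>1-p$, where $p=1-(1-j/n)^{1/3}$. An upcrossing has probability $(1-p)^3p(2-p)$, and two upcrossings two steps apart have probability $p(1-p)^5$. Thus
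\begin{equation}\label{etaj}
\eta(j)=\frac{n-3}{n-1}\Big(1-\frac{(1-p)^2}{2-p}\Big)=\frac12+\frac j{4n}+O\Big(\frac{j^2}{n^2}+\frac1n\Big).
\end{equation}

\begin{prop}
Let $k\to\infty$ and $k/n\to0$. If $k/\sqrt n\to\infty$, then (\ref{m1}) holds with the bound $C\sqrt n/k$, and
$$\sqrt n\,(\est-\eta(k))\xrightarrow{\ d\ }\mathcal N(0,3/16).$$
Otherwise no deterministic centring and scaling gives $\est$ a continuous limit law.
\end{prop}

\begin{proof}
Suppose that $s=k/\sqrt n\to\infty$, and take $r=[\epsilon_0n/k]$, so that $m\asymp k$. The sequence is $3$-dependent. Hence $\alpha=0$, (A2) holds, $\gamma_j\le C$, and $s_j^2$ is the variance of $\sum_b\xi_b(j)$.

The variable $\widehat e_i-\widetilde e_i/2$ depends only on which of $i-6,\dots,i$ are large. An isolated large index $l$ gives exceedances at $l,l+2,l+3$. These form two upcrossings and one run, and contribute zero to $\hN-\tN/2$. So $|\hN_b-\tN_b/2|$ is at most a constant times the number of large indices, in or within distance $6$ of block $b$, which lie within distance $6$ of another large index or of an end of the block. Conditioning on one or two indices being large leaves $E[R_b^2]$ bounded. With (\ref{etaj}) and (\ref{mom}) this gives
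$$E[|\xi_b(j)|R_b^2]\le C(rp^2+p)\le Cs^2/m.$$

Two large indices at distance $1,2,\dots,6$, with no others nearby, give respectively
$$(\hN,\tN)=(1,1),\ (1,2),\ (2,3),\ (2,3),\ (2,4),\ (2,4).$$
Expand $\hN-\tN/2$ as a multilinear polynomial in the indicators $I_l$ of large indices. Apart from bounded end effects it equals
$$\tfrac12\sum_lI_l(I_{l+1}+I_{l+3}+I_{l+4}),$$
plus monomials of degree at least three with bounded diameter and coefficients. The displayed sum has variance $\frac34np^2(1+o(1))$. The remaining monomials, and $(\eta(j)-\frac12)\tN$, have variance $O(np^3)$. Hence $s_j^2\sim\frac34np^2\sim k^2/(12n)$, uniformly in $j\in\cJ$.

Proposition \ref{auto} ii) gives (A3), so Theorem \ref{main} applies. Since $\mu_k\sim2k/3$, we have $\sigma_n^2\sim3/(16n)$. By the exact formula in (\ref{etaj}), $|\eta(J)-\eta(k)|\le C|J-k|/n=o_P(n^{-1/2})$. The limit follows from (\ref{m2}).

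Now let $k=O(\sqrt n)$ along a subsequence. By Chebyshev's inequality $P(\htau\le2k)\to1$. At level $2k$, only $O_P(1)$ large indices lie within distance $6$ of another one or of an end of the sample. Each $Y_l$ appears at most three times in the sample, so $k-2\le N(\htau)\le k$. Therefore $\hN(\htau)=k/3+O_P(1)$ and $\tN(\htau)=2k/3+O_P(1)$. Both are integers, so $\est$ has an atom whose mass stays away from zero.
\end{proof}

\subsection{AR(1) process}

Let $\beta\ge2$ be an integer. Consider the stationary process $X_i=-X_{i-1}/\beta+\epsilon_i$ of Chernick {\it et al.} \cite{chm}, where the $\epsilon_i$ are independent and uniform on $\{1/\beta,2/\beta,\dots,1\}$. Its marginal law is uniform on $[0,1]$, and $\eta=1-\beta^{-2}$ (see \cite{smfp}).

\begin{prop}
Let $k\to\infty$ and $k=o(n/\log n)$, and put
$$\delta_n=\sup_x\Big|P\Big(\sqrt k\,(\est-\eta)\le x\sqrt{\eta(1-\eta)}\Big)-\Phi(x)\Big|.$$
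Then $ck^{-1/2}\le\delta_n\le Ck^{-1/4}$. If $k=O(n^{2/3})$, then $\delta_n\asymp k^{-1/2}$.
\end{prop}

\begin{proof}
Take $r=[5\log n]$ and $p=2k/n$. Restart the recursion at time $h$ from an independent uniform variable, keeping the later innovations. At time $i$ the two paths differ by at most $\beta^{h-i}$, so their exceedance indicators at a given level differ with probability at most $2\beta^{h-i}$. Hence $\alpha\le8\beta^{-r}\le n^{-3}$, and (A1) holds.

Given the past up to time $i$, $X_{i+h}$ is uniform on a grid of $\beta^h$ points with spacing $\beta^{-h}$. It exceeds $1-p$ with probability at most $p+\beta^{-h}$. Successive conditioning gives
$$E[e_0(2k)R^2]\le Cp\Big(\sum_{h=0}^{24r}(p+\beta^{-h})\Big)^2\le Cp.$$
At levels $\tau\le2k$ two exceedances are never adjacent, so $\widetilde e_i=e_i$ for $i\ge2$. Thus $\mu_j=j(1-1/n)$ and (A2) holds.

On $\{e_i=1\}$, the conditional probability of $\{e_{i+2}=1\}$ given the past up to time $i$ is $\beta^{-2}$. Hence $\eta(j)=\eta(n-3)/(n-1)$ for all $j\in\cJ$. Up to a bounded term,
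$$\sum_b\xi_b(k)=\sum_{i=1}^ne_i(\beta^{-2}-e_{i+2}).$$
The summands on the right are centred and orthogonal, with total variance $k\eta(1-\eta)$. The covariances omitted from $Q$ add up to $O(n^2\alpha)$. So $\sigma_n=\sqrt{\eta(1-\eta)/k}\,(1+O(k^{-1/2}))$, and Corollary \ref{nondeg} gives $\delta_n\le C\gamma k^{-1/2}\le Ck^{-1/4}$.

To bound $\gamma$, cover $\cJ$ by disjoint groups of $K$ consecutive integers. This shows that $\gamma\le C\sup_IE[R\mid1-X_0\in I]$, where $I$ ranges over the intervals of length $K/n$ in $[p/4,p]$. Positive times contribute $O(1)$, by the bound above. For negative times use $X_{-h}\equiv(-\beta)^hX_0\pmod 1$. If $h\ge2$ and $\beta^hp\le1/2$, then $X_{-h}$ is at distance at least $p$ from the integers and is not an exceedance. If $\beta^hp>1/2$, its conditional exceedance probability is at most $p+pn/(\beta^hK)$. Therefore
$$\gamma\le C(1+rp+p^2n/K)\le C(1+k^{3/2}/n),$$
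which is bounded when $k=O(n^{2/3})$.

Finally, there are almost surely no ties, so $\tN(\htau)\in\{k-1,k\}$. Thus $\sqrt k(\est-\eta)$ takes $O(\sqrt k)$ values in $[-1,1]$. Since $\delta_n\to0$, one of them has probability at least $ck^{-1/2}$. This gives the lower bound.
\end{proof}

\section{Conclusions}

Under (A1) and (A2), with $rk/n\to0$ and a positive limiting variance, the runs estimator computed at an order statistic is asymptotically normal. When $\gamma$ is bounded the error is $O(k^{-1/2})$, and the AR(1) process shows that this order cannot be improved. Under (A3) the same theorem gives a proper normal limit, whenever $\gamma/s\to0$, in cases where the limit in (\ref{old}) is a point mass.

Several questions remain. We do not know whether the general rate $k^{-1/4}$ is attained, and we have not given a rate for the studentized statistic of Corollary \ref{stud}. The bias $\eta(k)-\eta$ also needs separate treatment: for the ARMAX process it exceeds the standard deviation throughout the range in which the limit is normal.

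\begin{thebibliography}{99}
\bibitem{cai} Cai, J.J. (2019). Statistical inference on $D^{(d)}(u_n)$ condition and estimation of the extremal index. arXiv:1911.06674.
\bibitem{chm} Chernick, M.R., Hsing, T. and McCormick, W.P. (1991). Calculating the extremal index for a class of stationary sequences. {\it Adv. Appl. Probab.} 23, 835--850.
\bibitem{ck} Cissokho, Y. and Kulik, R. (2021). Estimation of cluster functionals for regularly varying time series: runs estimators. arXiv:2109.02164.
\bibitem{dob} Dobrushin, R.L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. {\it Amer. Math. Soc. Transl. Ser. 2} 177, 59--81.
\bibitem{dk} Drees, H. and Kne\v zevi\'c, M. (2020). Peak-over-threshold estimators for spectral tail processes: random vs deterministic thresholds. {\it Extremes} 23, 465--491.
\bibitem{dn} Drees, H. and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. {\it Bernoulli} 27, 1239--1269.
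\bibitem{fel} Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem{fer} Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Probab.} 43, 927--937.
\bibitem{hei} Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. {\it Z. Wahrsch. Verw. Gebiete} 60, 501--515.
\bibitem{hhl} Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance point process for a stationary sequence. {\it Probab. Theory Related Fields} 78, 97--112.
\bibitem{ibr} Ibragimov, I.A. (1962). Some limit theorems for stationary processes. {\it Theory Probab. Appl.} 7, 349--382.
\bibitem{ms} Martins, A.P. and Sebasti\~ao, J.R. (2015). Methods for estimating the upcrossings index: improvements and comparison. arXiv:1508.00053.
\bibitem{pc} Petrauskien\.e, J. and \v Cekanavi\v cius, V. (2009). Poisson-type approximation for sums of 1-dependent indicators. {\it Liet. Mat. Rink. LMD Darbai} 50, 431--436.
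\bibitem{ss} Scott, A.D. and Sokal, A.D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. {\it J. Stat. Phys.} 118, 1151--1261.
\bibitem{smfp} Sebasti\~ao, J.R., Martins, A.P., Ferreira, H. and Pereira, L. (2013). Estimating the upcrossings index. {\it TEST} 22, 549--579. Citations refer to the version arXiv:1204.1905.
\bibitem{wn} Weissman, I. and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. {\it J. Statist. Plann. Inference} 66, 281--288.
\end{thebibliography}

\end{document}
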